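# A Cover–Hart Theorem for Layer-wise Expansion of Cluster Cores

Claude

*Autonomous unpublished manuscript*

## Abstract

The CoreSPECT framework of Mukherjee, Bae and Zhang clusters the dense cores of a dataset and then passes labels outwards, layer by layer, along Euclidean nearest neighbors. Its guarantee assumes that every point is closest to the previous layer of its own cluster. We ask what happens when this fails because the clusters overlap, and when they are also so stretched that Euclidean distance is misleading.

Consider two Gaussian clusters with a common covariance and concentric layers. With many points and thin layers, we prove that the expansion is never worse than the nearest neighbor classifier *trained on all the true labels*. Its worst error over all dimensions and covariances equals that classifier's error exactly. It is therefore within a factor $\pi/2$ of the Bayes error, and $\pi/2$ is optimal.

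For any number of elliptical clusters we obtain a factor $2$. The number of layers required grows like the square root of the condition number. A universal factor also holds for two Gaussians with layers cut from a density estimate, and the argument gives dimension-free error bounds for mode clustering.

## 1 Introduction

Geometry-based clustering is sensitive to how the features are scaled. Take two Gaussians with centers $\pm m$ and covariance $\Sigma$. Assigning each point to the nearest *true* center, as K-Means would ideally do, has error $\Phi(-\|m\|^2/\sqrt{m^\top\Sigma m})$, where $\Phi$ is the standard normal distribution function. This can be arbitrarily close to $1/2$ while the Bayes error is arbitrarily small. The usual remedy is to learn $\Sigma$.

CoreSPECT [1] offers a different remedy. It sorts the points into layers, clusters the innermost one, and labels each later layer from its nearest neighbors in the earlier ones. Every neighbor search is Euclidean. Theorem 3 of [1] gives vanishing error under an *alignment* axiom: each point is closer to the previous layer of its own cluster than to that of any other. The conclusion of [1] asks how far this propagation can be improved.

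Overlapping clusters violate alignment, and a wrong label is then passed on to later layers. The losses might be expected to grow with the dimension or with the distortion of the metric. This suggests the following question.

**Question.** *Keep the concentric layers and drop the alignment axiom. What is the largest price that layer-wise expansion can pay for using the wrong metric?*

### 1.1 Contributions

1. **The exact price for two Gaussians.** The worst-case limiting error is exactly the nearest neighbor risk of Cover and Hart [2]. No other method can improve on the expansion by more than a factor $\pi/2$ (Theorem 1).

2. **Many clusters.** For any number of elliptical clusters of a common shape, the limiting error is at most twice the Bayes error (Theorem 2).

3. **The number of layers.** For fixed dimension and separation, order $\sqrt\kappa$ layers suffice, where $\kappa$ is the condition number. This order is necessary (Theorems 2 and 3).

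4. **Layers estimated from unlabeled data.** For two Gaussians with layers cut from a density estimate, the error is still within a universal factor of the Bayes error. For many Gaussians, mode clustering attains the Bayes exponent uniformly over dimensions and covariances (Theorem 4).

## 2 Model formulation and the guarantees

**Clusters.** Fix distinct centers $\mu_1,\dots,\mu_k\in\mathbb R^d$ and a positive definite matrix $\Sigma$ with condition number $\kappa$. The points $X_1,\dots,X_n$ are independent copies of
$$X=\mu_I+\Sigma^{1/2}Z .$$
Here $I$ is uniform on $\{1,\dots,k\}$. The vector $Z$ is independent of $I$ and has a positive density that is nonincreasing in $\|z\|$. The clusters are *Gaussian* if $Z\sim N(0,I_d)$. Let $f$ be the density of $X$, and put
$$\|v\|_\Sigma^2=v^\top\Sigma^{-1}v,\qquad \Delta_{ii'}=\tfrac12\|\mu_i-\mu_{i'}\|_\Sigma,\qquad \Delta=\min_{i\ne i'}\Delta_{ii'} .$$

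**Benchmarks.** Let $V_i$ be the open Voronoi cell of $\mu_i$ for $\|\cdot\|_\Sigma$. The Bayes error is $R^*=\mathbb P(X\notin V_I)$. For $k=2$, let $\eta(x)=\mathbb P(I=1\mid X=x)$ and
$$R_{\rm NN}=\mathbb E\,[2\eta(X)(1-\eta(X))].$$
This is the limiting error of the supervised nearest neighbor rule [2]. For two Gaussians, $R^*=\Phi(-\Delta)$, and $R_{\rm NN}$ also depends only on $\Delta$.

**Layers.** A score $\Pi$ and thresholds $c_0>c_1>\dots>c_\ell=0$ define nested sets $U_j=\{\Pi\ge c_j\}$. The *layer* of $x$ is the least $j$ with $x\in U_j$. The *mesh* is $\max_j(c_{j-1}-c_j)$. We use two scores.

- *Concentric layers.* Take $\Pi=e^{-\rho^2/2}$, where $\rho(x)=\min_i\|x-\mu_i\|_\Sigma$. For $j<\ell$, the set $U_j$ is a union of ellipsoids of a common radius $\rho_j$, one per cluster, like the concentric sets of [1]. We assume $0<\rho_0<\Delta$.
- *Density layers*, for two Gaussians with $\Delta>1$. Take $\Pi=f$ and $f(\frac{\mu_1+\mu_2}2)<c_0<\max f$. The two peaks have equal height, so this is also the ranking by density relative to the peak, which FlowRank [1] is designed to estimate.

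In both cases the *cores* $K_i=U_0\cap V_i$ are the connected components of $U_0$.

### 2.1 The layer-wise expansion

We follow the four steps of [1].

1. Take a score $\hat\Pi_n\ge0$ with $\sup|\hat\Pi_n-\Pi|\to0$ almost surely. Split the sample into layers $S_0,\dots,S_\ell$ using $\hat\Pi_n$ and the thresholds.
2. Give each point of $S_0$ a membership vector whose unique best entry indicates its nearest core.
3. Join each point of $S_j$, $j\ge1$, to its $t$ Euclidean nearest neighbors in $S_0\cup\dots\cup S_{j-1}$. Any $1\le t=o(n)$ is allowed.
4. Give each point any convex combination of its neighbors' vectors, and label it by the best entry.

Step 2 says that the cores are clustered correctly. Single linkage on $S_0$, cut at $k$ clusters, achieves this for large $n$. For density layers, a kernel density estimate can serve as $\hat\Pi_n$.

Let $\mathrm{err}_n$ be the probability that $X_1$ is mislabeled. With $c_0$ fixed, define the limiting error of the expansion as
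$$R_{\rm exp}=\limsup_{\text{mesh}\to0}\ \limsup_{n\to\infty}\ \mathrm{err}_n .$$

### 2.2 Two clusters: the exact price

**Theorem 1 (Cover–Hart bound).** *Consider two Gaussian clusters with concentric layers.*

*(a) For every $d$, every $\Sigma$ and all centers,*
$$R^*\le R_{\rm exp}\le R_{\rm NN}\le\tfrac\pi2R^* .$$

*(b) For each fixed $\Delta>0$, the supremum of $R_{\rm exp}$ over $d$, $\Sigma$ and the centers equals $R_{\rm NN}$. Moreover, $R_{\rm NN}/R^*\to\pi/2$ as $\Delta\to\infty$.*

*(c) If $Z$ is instead a scale mixture of standard Gaussians, such as a Student vector, then $R_{\rm exp}\le\min(R_{\rm NN},\frac\pi2R^*)$.*

At $\Delta=2$, for example, the Bayes error is about $2.3\%$. No invertible linear change of the features can push $R_{\rm exp}$ above about $3.4\%$.

The proof is in Appendix A.3. Reveal the log-likelihood ratio one principal axis at a time, longest axis first. The result is a Brownian path, and the expansion's label is an odd, monotone function of it. Reflecting the path before its last zero shows that the worst case is Anderson's triangular sequential test [3]. Given the likelihood ratio, that test outputs a label drawn from the posterior, just as the nearest neighbor rule does.

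### 2.3 Many clusters and the number of layers

Let $V_i^\epsilon$ be the set of points whose closed $\|\cdot\|_\Sigma$-ball of radius $\epsilon$ lies in $V_i$. This set is open and convex.

**Theorem 2 (Many clusters).** *Consider any $k$ and any $Z$ in the model, with concentric layers. Let $1\le J<\ell$ and $\epsilon=\sqrt\kappa\,\max_{1\le j\le J}(\rho_j-\rho_{j-1})$. Then*
$$\limsup_n\mathrm{err}_n\le2\,\mathbb P(X\notin V_I^\epsilon)+\mathbb P(\|Z\|>\rho_J).$$
*In particular, $R_{\rm exp}\le2R^*$.*

For two Gaussians with $\Delta\ge1$, take $\epsilon=1/\Delta$ and $\rho_J\ge\sqrt d+2\Delta$. Then $O(\sqrt\kappa\,\Delta(\sqrt d+\Delta))$ layers give error $O(R^*)$. The factor $\sqrt\kappa$ cannot be improved.

**Theorem 3 (Few layers do not suffice).** *Consider two Gaussians in the plane with $\Sigma=\operatorname{diag}(\kappa,1)$ and centers $\pm(\sqrt\kappa,\beta)$, where $\beta>0$. Use concentric layers with $\rho_0<1$. If $\ell\le\rho_0\sqrt\kappa/(4\beta+2)$, then for every choice of the other thresholds,*
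$$\liminf_n\mathrm{err}_n\ge c(\rho_0)>0 .$$

The constant does not depend on $\beta$ or $\kappa$, whereas $R^*=\Phi(-\sqrt{1+\beta^2})$ can be arbitrarily small. So no fixed number of layers, such as the ten used in [1], suffices for all covariances. Both proofs are in Appendix A.4.

### 2.4 Layers from a density estimate

Concentric layers carry information about $\Sigma$. The next result shows that a nonparametric estimate from unlabeled data is enough. Write $\varphi=\Phi'$.

**Theorem 4 (Density layers and mode clustering).**

*(a) For two Gaussians with $\Delta>1$ and density layers, $R_{\rm exp}$ equals the error of labeling points by the basins of the gradient flow of $f$. For every $d$ and $\Sigma$,*
$$R_{\rm exp}\le8\varphi(\Delta)/\Delta\le8(1+\Delta^{-2})R^* .$$

*(b) The supremum of this error over planar mixtures is at least $\Phi(-\sqrt{\Delta^2-1})$, which is asymptotic to $\sqrt e\,R^*$ as $\Delta\to\infty$.*

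*(c) Consider $k$ Gaussians with $\Delta\ge1$. Except with probability at most*
$$2\sum_{i'\ne i}\Phi\Big(-\Delta_{ii'}+\frac{\log(4k\Delta^2)}{\Delta}\Big),$$
*the gradient ascent line of $f$ from a point of cluster $i$ converges to the unique mode within $\|\cdot\|_\Sigma$-distance $1/(2\Delta)$ of $\mu_i$.*

Since $\sqrt e>\pi/2$, density layers are worse than concentric layers in the worst case. When $\Delta\to\infty$ and $\log k=o(\Delta^2)$, the bound in (c) is at most $e^{-(1-o(1))\Delta^2/2}$, which is the Bayes exponent. The proof is in Appendix A.5.

## 3 Comparison with other guarantees

**Expansion from cores.** The guarantee in [1] assumes alignment. The fixed-core theory of Zhang, Ting and Chawla [4] recovers labels under a positive margin. Here the supports coincide, and we compare with the Bayes error.

**Mode clustering.** Arias-Castro and Qiao [5] show that successive projections onto level sets of a smooth Morse density converge to its gradient lines. Lemma 4 below adapts their idea to the nonsmooth concentric score. Their work, and recent work such as [6], takes the basins as the target. We measure how far the basins are from the true clusters.

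The closest result we know on that question is by Azizyan, Chen, Singh and Wasserman [7, Section 4.5]. It treats spherical Gaussians whose centers lie at least order $\sqrt d$ standard deviations from the basin boundaries. Theorem 4 needs neither restriction, although their bound is for finite samples and ours is not.

**Methods that learn the metric.** Optimal error exponents for anisotropic mixtures are attained by methods that account for the unknown covariance [8, 9]. Our constant-factor bounds concern a procedure that only ever compares Euclidean distances and scores.

**Borrowed tools.** The exit probabilities of the triangular test are classical [3, 10]. Theorem 2 uses the reflection proof of Lévy's inequality [11]. Showing by monotonicity that a basin boundary is negligible is a standard idea for cooperative systems [12].

## 4 Conclusion

For clusters of a common elliptical shape, layer-wise expansion does not need the alignment axiom. A distorted metric costs layers, but only a bounded factor in error. For two Gaussians with concentric layers, the worst case is exactly the error of supervised nearest neighbors. Appendix B lists the limitations.

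## A Complete Proofs

Rotate the coordinates so that $\Lambda=\Sigma^{-1}=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\le\dots\le\lambda_d$. The longest axis comes first.

### A.1 From the sample to chains of projections

Both scores are continuous, vanish at infinity, and have null level sets. Their only local maxima are global ones (for $f$, see Appendix A.2). Hence for $j<\ell$, the set $U_j$ is compact and is the closure of $\{\Pi>c_j\}$.

A *step* moves a point $p$ of layer $j\ge1$ to a Euclidean nearest point $q$ of $U_{j-1}$. Then $\Pi(q)=c_{j-1}$, so $q$ has layer $j-1$. A *chain* from $x$ is a sequence of steps from $x$ to $U_0$, with ties broken arbitrarily.

**Lemma 1.** *Fix the thresholds. Almost surely, if every chain from $X_1$ ends in $K_i$, then $X_1$ receives label $i$ for all large $n$.*

*Proof.* Almost surely, $\Pi(X_1)$ is not a threshold, and every nonempty open set contains a positive limiting fraction of the sample.

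The vector of $X_1$ is a convex combination of the vectors at the ends of its directed paths to $S_0$. Suppose the conclusion fails. Then for infinitely many $n$, some such path ends at a point not labeled $i$. We show that a subsequence of these paths converges to a chain.

Suppose a vertex $p_n\in S_j$ converges to a point $p$ of layer $j\ge1$. Let $q_n$ be the next vertex. Since $\hat\Pi_n(q_n)\ge c_{j-1}$, a subsequence converges to some $q\in U_{j-1}$.

Every ball centered in $U_{j-1}$ eventually contains $t$ points of $S_0\cup\dots\cup S_{j-1}$. Therefore $\|p-q\|\le\operatorname{dist}(p,U_{j-1})$, and $p\to q$ is a step. As $\Pi(q)=c_{j-1}$, we have $q_n\in S_{j-1}$ for large $n$.

By induction from $p_n=X_1$, the paths converge to a chain, which ends in $K_i$. Their last vertices are then eventually labeled $i$, a contradiction. ∎

**Lemma 2.** *Let $p\to q$ be a step for concentric layers. There are $s>0$ and a center $\mu_i$, nearest to $q$ in $\|\cdot\|_\Sigma$, such that*
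$$q-p=-s\Lambda(q-\mu_i),\qquad\text{that is,}\qquad q-\mu_i=(I_d+s\Lambda)^{-1}(p-\mu_i).$$
*Moreover, $\|p-q\|\le(\rho(p)-\rho(q))/\sqrt{\lambda_1}$.*

*Proof.* The point $q$ lies in an ellipsoid of radius $\rho_{j-1}$ about some $\mu_i$. Since $\rho(q)=\rho_{j-1}$, this center is nearest to $q$. Also, $q$ is the projection of $p$ onto that ellipsoid, so $p-q$ is an outer normal. For the last bound, compare the step with moving $p$ straight towards its own nearest center. ∎

### A.2 Two clusters: the limiting dynamics

Let the centers be $\pm m$, with cores $K_\pm$. Write $\mathbb P_+$ for the law of the cluster at $m$. Put
$$w_a=\lambda_am_a^2,\qquad u_a=\sum_{b\le a}w_b,\qquad T=u_d=\Delta^2,$$
$$Y_a(x)=\sum_{b\le a}\lambda_bm_bx_b,\qquad L=Y_d,$$
with $u_0=Y_0=0$. For Gaussians, $2L$ is the log-likelihood ratio.

A *trajectory* is a locally Lipschitz curve that satisfies, for almost every $s\ge0$,
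$$\dot x(s)=-\Lambda\big(x(s)-\theta(s)m\big). \tag{1}$$
The function $\theta$ depends on the layers.

- For concentric layers, $\theta(s)=\operatorname{sign}L(x(s))$, with any value in $[-1,1]$ allowed when $L=0$. Trajectories need not be unique.
- For density layers, $\theta(s)=\tanh L(x(s))$, and (1) is the gradient flow of $\log f$. Its critical points are the points $\theta m$ with $\theta=\tanh(T\theta)$. As $T>1$, these are two global maxima and the origin, which is nondegenerate with one unstable direction. Also $f\le f(0)$ on $\{L=0\}$.

In both cases a trajectory that enters $K_\pm$ stays there. Let $B_\pm$ be the set of points from which *some* trajectory enters $K_\pm$. Then $B_-=-B_+$.

Solving (1) coordinatewise and summing by parts gives
$$L(x(s))=\sum_{a=0}^d\alpha_a(s)\,Y_a(x(0))+\int_0^sM(s-r)\,\theta(r)\,dr . \tag{2}$$
Here $M(r)=\sum_a\lambda_aw_ae^{-\lambda_ar}\ge0$, and
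$$\alpha_0=1-e^{-\lambda_1s},\qquad\alpha_a=e^{-\lambda_as}-e^{-\lambda_{a+1}s}\quad(0<a<d),\qquad\alpha_d=e^{-\lambda_ds}.$$
The $\alpha_a$ are nonnegative and sum to one. The same summation by parts gives $\int_0^sM=\sum_a\alpha_a(s)(T-u_a)$.

Write $x\prec x'$ if $Y_a(x)\le Y_a(x')$ for all $a$ and $L(x)<L(x')$.

**Lemma 3.**

*(a) If $x\prec x'$, then $L(x(s))<L(x'(s))$ for all $s$ and all trajectories from $x$ and $x'$. In particular, $x\in B_+$ implies $x'\notin B_-$.*

*(b) Let $L_0\ge0$, and suppose that $\theta\ge\theta_0$ whenever $L>L_0$. If*
$$Y_a(x)+\theta_0(T-u_a)>L_0\qquad\text{for all }0\le a\le d,$$
*then $x\notin B_-$.*

*Proof.* (a) Suppose there is a first time $s$ of equality. Before it, $\theta\le\theta'$. By (2), the difference at time $s$ is at least $\alpha_d(s)(L(x')-L(x))>0$, a contradiction.

(b) Suppose $L$ first equals $L_0$ at time $s$. By (2),
$$L(x(s))\ge\sum_a\alpha_a(s)\big(Y_a(x)+\theta_0(T-u_a)\big)>L_0,$$
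again a contradiction. So $L$ stays positive along every trajectory. ∎

**Lemma 4.** *Almost every $x$ lies in exactly one of $B_+$ and $B_-$, and all its chains end in the corresponding core once the mesh is small enough. Consequently, $R_{\rm exp}=\mathbb P_+(B_-)$.*

*Proof.* We may assume $x\notin U_0$.

**Concentric layers.** Take chains from $x$ with mesh tending to zero. By Lemma 2, each step has the form $q-p=-s\Lambda(q-\theta m)$, where $\theta=\pm1$ and $\theta L(q)\ge0$. Since $\|\Lambda(q-\theta m)\|\ge\sqrt{\lambda_1}\rho_0$,
$$s\le\frac{\rho(p)-\rho(q)}{\lambda_1\rho_0}.$$
Traverse each step linearly in time $s$. The total time is bounded, the longest step time tends to zero, and the curves are uniformly Lipschitz.

Along a subsequence, the curves converge uniformly and the step functions $\theta$ converge weakly. The limit solves (1), with $|\theta|\le1$ and $\theta=\operatorname{sign}L$ wherever $L\ne0$. So if the chains end in $K_\pm$, then $x\in B_\pm$. It follows that $B_+\cup B_-=\mathbb R^d$, and that the claim about chains holds outside $B_+\cap B_-$.

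The same compactness argument shows that $B_\pm$ are countable unions of closed sets. For $\varepsilon>0$ we have $x\prec x+\varepsilon m$. By Lemma 3(a), each line parallel to $m$ meets $B_+\cap B_-$ at most once. By Fubini's theorem, this set is null.

**Density layers.** By the stable manifold theorem, the trajectory from almost every $x$ converges to a maximum. It therefore avoids some closed ball about the origin. Stop each chain when it reaches this ball or $U_0$.

Before then, $\|\nabla f\|$ is bounded below. So for small mesh, each step has length $O(f(q)-f(p))$. The Lagrange condition gives $q-p=s\nabla\log f(q)$ with $0<s=O(f(q)-f(p))$. As above, subsequences of the stopped chains converge to pieces of the unique trajectory from $x$. For small mesh they therefore miss the ball and end in that trajectory's core.

The last assertion follows from Lemma 1, bounded convergence and symmetry. ∎

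### A.3 The Cover–Hart bound

Let $W$ be Brownian motion with drift $1$ on $[0,T]$, started at $0$. We build a Gaussian point $X\sim\mathbb P_+$ from it as follows.

- If $m_a\ne0$, coordinate $a$ is $(W(u_a)-W(u_{a-1}))/(\lambda_am_a)$.
- If $m_a=0$, coordinate $a$ is an independent $N(0,1/\lambda_a)$ variable.

Then $Y_a(X)=W(u_a)$ for all $a$. The endpoint $W(T)=L(X)$ has density
$$e^y\psi(y),\qquad\text{where}\quad\psi(y)=\frac{\varphi(\Delta)}\Delta\,e^{-y^2/(2T)} . \tag{3}$$

Let $\nu$ be the first time at which $|W(u)|=T-u$. Almost surely $\nu<T$. Let $D=\{W(\nu)<0\}$ be the event that $W$ leaves this triangle through its lower side.

**Lemma 5.** *For concentric layers and $y>0$,*
$$Q(y):=\mathbb P\big(X\in B_-\mid W(T)=y\big)\ \le\ \mathbb P\big(D\mid W(T)=y\big)=\frac1{1+e^{2y}} .$$

*Proof.* Condition on $W(T)=y$, so that $W$ is a Brownian bridge.

**The equality.** Comparing means and covariances shows that
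$$\frac{W(u)}{T-u},\qquad\text{as a function of}\quad r=\frac u{T(T-u)},$$
is Brownian motion with drift $y$. The event $D$ says that it hits $-1$ before $1$. This has probability $1/(1+e^{2y})$.

**The reflection.** Let $\zeta$ be the last zero of $W$. Define $W'=-W$ on $[0,\zeta]$ and $W'=W$ on $[\zeta,T]$.

Apply the strong Markov property to the time-reversed bridge. Given $\zeta$ and the path after $\zeta$, the path on $[0,\zeta]$ is a bridge from $0$ to $0$, which is symmetric. Hence $W'$ has the same law as $W$. Build $X'$ from $W'$, reusing the coordinates with $m_a=0$.

We have $W+W'\ge0$ everywhere and $W(T)+W'(T)>0$. Thus $-X'\prec X$. If $X'\in B_-$, then $-X'\in B_+$, and Lemma 3(a) gives $X\notin B_-$. So **at most one** of $X$ and $X'$ lies in $B_-$.

The paths $W$ and $W'$ have the same $\nu$ and $\zeta$, and $\nu\ne\zeta$. There are two cases.

- If $\nu<\zeta$, exactly one of the two paths exits through the lower side.
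- If $\nu>\zeta$, both paths stay inside the triangle up to $\zeta$ and are positive afterwards. Neither ever touches the lower side. By Lemma 3(b) with $\theta_0=1$ and $L_0=0$, neither point lies in $B_-$.

In both cases,
$$\mathbf 1\{X\in B_-\}+\mathbf 1\{X'\in B_-\}\le\mathbf 1_D(W)+\mathbf 1_D(W').$$
Taking expectations proves the lemma. ∎

**Proof of Theorem 1(a).** The law of $X$ given $W(T)=-y$ is the mirror image of its law given $W(T)=y$. By Lemma 4 and (3),
$$R_{\rm exp}=\int_0^\infty\big[e^yQ(y)+e^{-y}(1-Q(y))\big]\psi(y)\,dy .$$
The integrand increases with $Q(y)$. Substituting $Q=0$ and $Q=1/(1+e^{2y})$ gives the lower and upper bounds
$$R^*=\int_0^\infty e^{-y}\psi(y)\,dy,\qquad R_{\rm NN}=\int_0^\infty\operatorname{sech}(y)\,\psi(y)\,dy . \tag{4}$$
For the second identity, note that $\eta=1/(1+e^{-2L})$, so $2\eta(1-\eta)=\frac12\operatorname{sech}^2L$, and that $L$ has density $\cosh(y)\psi(y)$ under the mixture.

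On $(0,\infty)$, the function $e^y\operatorname{sech}y$ increases and $\psi$ decreases. Chebyshev's covariance inequality for the measure $e^{-y}dy$ gives
$$R_{\rm NN}/R^*\le\int_0^\infty\operatorname{sech}y\,dy=\pi/2 .\qquad∎$$

**Proof of Theorem 1(b).** Dominated convergence in (4) gives $R_{\rm NN}/R^*\to\pi/2$.

For the supremum, fix $d$. Choose $\lambda_a=N^a$ and choose $m$ so that $w_a=T/d$. The law of $(Y_a)$ does not depend on $N$, so we may fix its value and let $N\to\infty$. Let $a$ be the first index with $|Y_a|\ge T-u_a$. Almost surely the inequality is strict. Suppose that $Y_a>T-u_a$.

Along any trajectory, the increments $y_b(s)=\lambda_bm_bx_b(s)$ satisfy
$$\dot y_b=-\lambda_b(y_b-\theta w_b),\qquad|\theta|\le1 .$$
Put $s_0=N^{-a-1/2}$. Uniformly over trajectories and over $s\in[s_0,2s_0]$,
$$y_b(s)=y_b(0)+o(1)\quad(b\le a),\qquad y_b(s)\ge-w_b-o(1)\quad(b>a).$$
So on this interval $L\ge Y_a-(T-u_a)-o(1)>0$, and hence $\theta=1$. It follows that $y_b(2s_0)=w_b+o(1)$ for $b>a$. With $b'=\min(a,b)$, we get for every $b$
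$$Y_b(x(2s_0))+T-u_b=Y_{b'}+T-u_{b'}+o(1)>0 .$$
By Lemma 3(b), the starting point is not in $B_-$ for large $N$. Symmetrically, if $Y_a<-(T-u_a)$, it is not in $B_+$.

Thus, as $N\to\infty$, $R_{\rm exp}$ tends to the probability that $W$ is negative at the first grid time $aT/d$ at which it is outside the triangle.

Now let $d\to\infty$. Almost surely, $W$ is strictly outside the triangle on an open set of times accumulating at $\nu$. So that first grid time tends to $\nu$, and the probability tends to $\mathbb P(D)$. By Lemma 5, symmetry and (4), $\mathbb P(D)=R_{\rm NN}$. ∎

**Proof of Theorem 1(c).** Write $Z=\sigma Z_0$, with $Z_0$ standard Gaussian and $\sigma>0$ independent of it. A trajectory enters a core exactly when it converges to that core's center. Rescaling $\Sigma$ only changes the speed of (1). So the sets $B_\pm$ are the same for all the covariances $\sigma^2\Sigma$.

Apply (a) given $\sigma$, and put $\eta_\sigma=\mathbb P(I=1\mid X,\sigma)$. This gives
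$$R_{\rm exp}\le\mathbb E[2\eta_\sigma(1-\eta_\sigma)]\le\tfrac\pi2\,\mathbb E\,\Phi(-\Delta/\sigma)=\tfrac\pi2R^* .$$
By Jensen's inequality given $X$, the middle term is also at most $R_{\rm NN}$. ∎

### A.4 Many clusters and the number of layers

Fix a cluster $i$. For $0\le a\le d$, let $x^{(a)}$ agree with $x$ in the first $a$ coordinates and with $\mu_i$ in the others. The convex hull of these points is
$$H(x)=\{\mu_i+\operatorname{diag}(\gamma)(x-\mu_i):1\ge\gamma_1\ge\dots\ge\gamma_d\ge0\}.$$

**Lemma 6.** *If $X$ is drawn from cluster $i$ and $C$ is an open convex set, then $\mathbb P(H(X)\not\subset C)\le2\,\mathbb P(X\notin C)$.*

*Proof.* Let $E_a$ be the event that $a$ is the first index with $X^{(a)}\notin C$. Obtain $\tilde X$ by changing the signs of the coordinates of $X-\mu_i$ after the $a$-th. This preserves both the law and $E_a$.

Since $X^{(a)}$ is the midpoint of $X$ and $\tilde X$, on $E_a$ at least one of them lies outside $C$. So $\mathbb P(E_a)\le2\,\mathbb P(E_a,\,X\notin C)$. Sum over $a$. ∎

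**Proof of Theorem 2.** Suppose $x\in U_J$ and $H(x)\subset V_i^\epsilon$. We claim that every chain from $x$ stays in $H(x)$.

Let $p\to q$ be a step with $p\in H(x)$. By Lemma 2,
$$\|p-q\|_\Sigma\le\sqrt{\lambda_d}\,\|p-q\|\le\epsilon .$$
So $q\in V_i$, and the center in Lemma 2 must be $\mu_i$. The step multiplies $\gamma_a$ by $1/(1+s\lambda_a)$, which lies in $(0,1)$ and is nonincreasing in $a$. Hence $q\in H(x)$.

Every chain therefore ends in $U_0\cap V_i=K_i$. Since $\|Z\|\le\rho_J$ implies $X\in U_J$, Lemmas 1 and 6 give the stated bound.

Finally, fix a radius $r>\rho_0$, and let $\rho_J$ be the first radius exceeding it. As the mesh tends to zero, so does $\epsilon$. Thus $R_{\rm exp}\le2R^*+\mathbb P(\|Z\|>r)$. Let $r\to\infty$. ∎

**Proof of Theorem 3.** Consider a point $x=(\sqrt\kappa(1+z_1),\,\beta+z_2)$ of the positive cluster with
$$|z_1+2|\le\rho_0/2,\qquad|z_2|\le1 .$$
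This event has a probability $c(\rho_0)>0$. On it, $|x_1+\sqrt\kappa|\le\rho_0\sqrt\kappa/2$.

By Lemma 2, each step moves the second coordinate towards $\beta$ or $-\beta$. So it stays in $[-\beta-1,\beta+1]$.

While the current point $p$ lies in the strip $|p_1+\sqrt\kappa|\le\rho_0\sqrt\kappa$, the point $(p_1,-\beta)$ belongs to $K_-$. The next step then has length at most $2\beta+1$. Since $\ell(2\beta+1)\le\rho_0\sqrt\kappa/2$, the chain never leaves the strip.

The strip misses $K_+$, so every chain ends in $K_-$. Apply Lemma 1, and use symmetry for the other cluster. ∎

### A.5 Density layers and mode clustering

**Proof of Theorem 4(a).** The first assertion is Lemma 4. For the bound, take $L_0=\log3$ and $\theta_0=\tanh L_0=4/5$. If $\frac45T\le L_0$, then $8\varphi(\Delta)/\Delta>1$ and there is nothing to prove.

Otherwise, by Lemma 3(b), $X\in B_-$ forces the process
$$G(u)=W(u)+\tfrac45(T-u)-L_0$$
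to hit zero. Given $G(T)=z>0$, it is a Brownian bridge from $G(0)>0$ to $z$. Such a bridge hits zero with probability $e^{-2G(0)z/T}$. Using (3) and completing the square,
$$R_{\rm exp}\le\frac{3\varphi(\Delta)}\Delta\left(\int_{-\infty}^0e^z\,dz+\int_0^\infty e^{-3z/5}\,e^{-(z-L_0)^2/(2T)}\,dz\right)\le\frac{8\varphi(\Delta)}\Delta .$$
The second inequality in the theorem is the standard bound $\Phi(-\Delta)\ge\Delta\varphi(\Delta)/(1+\Delta^2)$. ∎

**Proof of Theorem 4(b).** Take $d=2$, $w_1=T-1$, $w_2=1$ and $\lambda_2=1$, and let $\lambda_1\to0$. The law of the increments $(y_1,y_2)$ does not depend on $\lambda_1$. They evolve by $\dot y_b=-\lambda_b(y_b-w_b\tanh L)$.

At $\lambda_1=0$, the increment $y_1$ is constant and $\dot L=y_1+\tanh L-L$. If $y_1>0$, then $L$ converges to a positive limit, and so does $y_2$. Both increments are thus positive at some finite time. By continuity, the same holds for small $\lambda_1>0$.

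At that time $0\prec x(s)$. Comparing with the constant trajectory at the origin, Lemma 3(a) shows that $L$ stays positive. The case $y_1<0$ is symmetric. Hence
$$R_{\rm exp}\to\mathbb P_+(y_1<0)=\Phi(-\sqrt{T-1}).\qquad∎$$

**Proof of Theorem 4(c).** Put $\epsilon=\log(4k\Delta^2)/(2\Delta)$, so that $\epsilon\Delta>1$. Let $\eta_{i'}$ be the posterior probability of cluster $i'$.

On $V_i^\epsilon$ we have $\eta_{i'}\le e^{-2\epsilon\Delta_{ii'}}$ for $i'\ne i$. Both $re^{-2\epsilon r}$ and $r^2e^{-2\epsilon r}$ decrease for $r\ge\Delta$. Therefore
$$\sum_{i'\ne i}2\Delta_{ii'}e^{-2\epsilon\Delta_{ii'}}<\frac1{2\Delta}<\epsilon,\qquad\sum_{i'\ne i}4\Delta_{ii'}^2e^{-2\epsilon\Delta_{ii'}}<1 . \tag{5}$$

Suppose $H(x)\subset V_i^{2\epsilon}$. The gradient flow of $\log f$ from $x$ satisfies
$$x(s)=\mu_i+e^{-s\Lambda}(x-\mu_i)+\sum_{i'\ne i}\left(\int_0^s\Lambda e^{-(s-r)\Lambda}\,\eta_{i'}(x(r))\,dr\right)(\mu_{i'}-\mu_i).$$
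The sum of the first two terms lies in $H(x)$. Until the flow leaves $V_i^\epsilon$, each matrix in parentheses is diagonal with entries in $[0,e^{-2\epsilon\Delta_{ii'}}]$. By (5), the last term then has $\|\cdot\|_\Sigma$-norm less than $1/(2\Delta)$.

So the flow never leaves $V_i^\epsilon$. Its limit points are critical points within distance $1/(2\Delta)$ of $\mu_i$. That ball lies in $V_i^\epsilon$, because $\mu_i\in H(x)\subset V_i^{2\epsilon}$.

In whitened coordinates, the Hessian of $\log f$ is $-I_d$ plus the posterior covariance of the center. On $V_i^\epsilon$, that covariance has norm at most $\sum_{i'\ne i}4\Delta_{ii'}^2\eta_{i'}$, which is less than $1$ by (5). Thus $\log f$ is strictly concave on $V_i^\epsilon$. The critical point is therefore unique and is a mode.

Finally, Lemma 6 and a union bound give
$$\mathbb P\big(H(X)\not\subset V_i^{2\epsilon}\big)\le2\sum_{i'\ne i}\Phi(-\Delta_{ii'}+2\epsilon).\qquad∎$$

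## B Limitations and Future Directions

1. Like the theorem of Cover and Hart, our results let $n\to\infty$ for each fixed distribution. The error bounds are dimension-free, but we give no bound on the sample size needed.

2. We assume a uniformly consistent score and correctly clustered cores. We do not analyze the random-walk density estimate used in [1].

3. The clusters have a common shape. Unequal covariances and curved clusters are not covered.

4. The constant is sharp only for two Gaussians with concentric layers. For density layers, the worst ratio to the Bayes error as $\Delta\to\infty$ lies between $\sqrt e$ and $8$. We do not know its value, or whether the factor $2$ in Theorem 2 is optimal.
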